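# Sharp Step-Size and Convergence Rate for Preconditioned Regularized Wasserstein Proximal Sampling of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned backward regularized Wasserstein proximal (PBRWP) method of Tan, Osher and Li for quadratic potentials. Their discrete-time convergence theorem needs commuting covariances, a lower bound along the trajectory, and a step-size condition that depends on the iterates. We remove all three assumptions. Let $c$ be the smallest eigenvalue of the preconditioned target covariance. For every regularization $T<c$, the method converges from every nondegenerate Gaussian if and only if the step-size is at most $c$. The same step-sizes give convergence for $T\ge c$, to an explicit degenerate limit. For $T<c$ we determine the exact linear rate, and for step-sizes up to $c/2$ we prove a non-asymptotic bound with an explicit, dimension-free rate. The proofs rest on a gradient structure of the Gaussian iteration that does not require commutation.

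## 1. Introduction

The task behind this paper is to draw samples from a Gibbs measure
$$\pi(x)\propto \exp(-\beta V(x)),$$
given a potential $V$ on $\mathbb R^d$ and $\beta>0$. Langevin algorithms spread their samples by adding noise. Score-based methods instead move particles deterministically, and must estimate the score of the current law.

The backward regularized Wasserstein proximal (BRWP) method [2] takes this estimate from the kernel formula of Li, Liu and Osher [3]. For quadratic $V$, the paper [2] derives the Gaussian recursions and their stationary covariance, including its degeneration for large $T$ in one dimension. It proves discrete-time linear convergence when the covariances commute. The accelerated variant [4] is also analyzed under commutation. For strongly convex $V$, Han, Osher and Li [5] prove decay of the KL divergence up to an error of second order in the step-size, conditionally on uniform bounds along the iteration.

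The closest earlier result is the main theorem of Tan, Osher and Li [1, Section 5], which adds a preconditioner. It gives geometric decay of a KL divergence from centered Gaussian data when $T<c$. Its proof diagonalizes all covariances simultaneously. Its rate involves an assumed lower bound on every iterate, and its step-size condition must be checked at each iteration.

At $T=0$, the Gaussian iteration becomes gradient descent in the Bures–Wasserstein geometry [6, 7]. From the analysis of such methods [7, 8] we borrow the plan of combining a descent inequality with eigenvalue bounds on the iterates. Our contributions are the following.

1. In Section 3, we show that for every $T>0$ the Gaussian PBRWP iteration is a variable-metric gradient method. The objective is the KL divergence of a Gaussian intermediate between the iterate and its regularized proximal.
2. In Section 4, we prove global convergence for arbitrary means, covariances, preconditioners and $T>0$, whenever the step-size satisfies $\eta\le c$. For $T<c$ this threshold is sharp. Since the objective can increase at large step-sizes, we construct a spectral penalty that restores monotonicity.
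3. In the same section, we find the exact linear rate and an explicit non-asymptotic bound. The iteration count is logarithmic in the inverse of the smallest initial variance, whereas the count obtained from [1] is at least linear in it.

As in [1], the results concern Gaussian laws in the infinite-particle setting. The longer proofs are in Appendix A.

## 2. Background and Notation

Let $M\succ0$ be the preconditioner, and write $\|x\|_M^2=x^\top M^{-1}x$.

**Definition 2.1** ([1]). For $T>0$, the *preconditioned regularized Wasserstein proximal* of a probability measure $\rho$ has density
$$\operatorname{WProx}\rho(x)=\int \frac{e^{-\frac\beta2\left(V(x)+\|x-y\|_M^2/(2T)\right)}}{\int e^{-\frac\beta2\left(V(z)+\|z-y\|_M^2/(2T)\right)}\,dz}\,\rho(dy).$$
The PBRWP iteration with step-size $\eta>0$ is
$$X_{k+1}=X_k-\eta M\left(\nabla V+\beta^{-1}\nabla\log\tilde\rho_k\right)(X_k),\tag{2.1}$$
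where $\rho_k$ is the law of $X_k$ and $\tilde\rho_k=\operatorname{WProx}\rho_k$.

From now on, $V(x)=x^\top\Sigma^{-1}x/2$ with $\Sigma\succ0$. Set
$$\Xi=M^{-1/2}\Sigma M^{-1/2},\qquad A=\Xi^{-1},\qquad K=I+TA,$$
and let $c=s_1\le\dots\le s_d=C$ be the eigenvalues of $\Xi$. Thus $c$ and $C$ are the best constants in $cM\preceq\Sigma\preceq CM$.

The change of variables $x\mapsto\beta^{1/2}M^{-1/2}x$ replaces $(\beta,M,\Sigma)$ by $(1,I,\Xi)$. It leaves $\eta$, $T$ and all KL divergences unchanged, so we work in these coordinates throughout. Then $\pi=\mathcal N(0,\Xi)$, and completing the square gives
$$\operatorname{WProx}\rho=\operatorname{Law}\big(K^{-1}Y+\sqrt{2T}\,K^{-1/2}Z\big)\tag{2.2}$$
for independent $Y\sim\rho$ and $Z\sim\mathcal N(0,I)$.

Scalars in matrix expressions stand for multiples of $I$. For symmetric $X$, we write $\lambda_j(X)$ for the eigenvalues in increasing order, $X_+$ for the positive part, and $n_-(X)$ for the number of negative eigenvalues. We use the following standard facts (see [10]).

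- Congruence preserves $n_-$. If $X\preceq Y$, then $\lambda_j(X)\le\lambda_j(Y)$ and $n_-(X)\ge n_-(Y)$.
- Inversion reverses the order of positive definite matrices. For $P,N\succ0$, simultaneous diagonalization by congruence gives $n_-(P-N)=n_-(N^{-1}-P^{-1})$.
- For convex $\chi$ and an orthonormal basis $(e_i)$, Jensen's inequality gives $\sum_i\chi(e_i^\top Xe_i)\le\operatorname{Tr}\chi(X)$.

## 3. A Gradient Structure for PBRWP

Given $\rho=\mathcal N(\mu,S)$ with $S\succeq0$, define
$$m=K^{-1/2}\mu,\qquad U=K^{-1/2}SK^{-1/2},\qquad \Omega=U+T,$$
$$D=A-\Omega^{-1},\qquad W=\Omega(\Omega+T)^{-1},\qquad R=U(\Omega+T)^{-1}.$$
The matrices $U,\Omega,W,R$ commute with each other, but not in general with $A$. They satisfy $\frac12\preceq W\prec I$ and $0\preceq R\preceq W$. A superscript $+$ denotes the value after one iteration.

**Proposition 3.1.** *The iteration (2.1) preserves Gaussians, and*
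$$m^+=(I-\eta WA)m,\qquad U^+=LUL^\top,\tag{3.1}$$
*where*
$$L=I-\eta WD=W\Phi,\qquad \Phi=I-\eta A+(\eta+T)\Omega^{-1}.$$
*If $\eta\le c$, then $\Phi\succ0$, so $U\succ0$ implies $U^+\succ0$.*

*Proof.* By (2.2), $\tilde\rho=\mathcal N(K^{-1}\mu,\tilde S)$ with $\tilde S=K^{-1/2}(\Omega+T)K^{-1/2}$. Hence (2.1) is affine, with linear part $F=I-\eta A+\eta\tilde S^{-1}$. Since $W=I-T(\Omega+T)^{-1}$,
$$K^{-1/2}FK^{1/2}=I-\eta A+\eta(\Omega+T)^{-1}(I+TA)=I-\eta WD.$$
Likewise, $\mu^+=\mu-\eta A\mu+\eta\tilde S^{-1}(I-K^{-1})\mu$ becomes
$$m^+=m-\eta Am+\eta T(\Omega+T)^{-1}Am=(I-\eta WA)m.$$
Finally, $W^{-1}=I+T\Omega^{-1}$ gives $L=W\Phi$. ∎

We measure progress by
$$\mathcal H=\mathrm{KL}(\mathcal N(m,\Omega)\,\|\,\pi)=\tfrac12\big(m^\top Am+\mathcal F(U)\big),\qquad \mathcal F(U)=\operatorname{Tr}(A\Omega)-\log\det(A\Omega)-d.$$
The gradient of $\mathcal F$ is $D$. Let $u_i,w_i$ be the eigenvalues of $U,W$. In an eigenbasis of $U$, (3.1) reads
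$$U_{ij}^+=U_{ij}-\eta(w_iu_j+w_ju_i)D_{ij}+O(\eta^2),$$
which is the gradient structure. The next result compares $\mathcal H$ with the divergence used in [1].

**Proposition 3.2.** *If $T<c$, then $\mathrm{KL}(\tilde\rho\|\pi)\le\mathcal H\le4\,\mathrm{KL}(\tilde\rho\|\pi)$.*

*Proof.* Let $E=\Omega-\Xi$ and $\Omega_t=\Xi+tE$, so that $\Omega_t\succeq T$ for $t\in[0,1]$. By Taylor's formula,
$$2\,\mathrm{KL}\big(\mathcal N(m,\Omega+\tau)\,\|\,\mathcal N(0,\Xi+\tau)\big)=m^\top(\Xi+\tau)^{-1}m+\int_0^1(1-t)\operatorname{Tr}\big[((\Omega_t+\tau)^{-1}E)^2\big]dt.$$
The left side is $2\mathcal H$ at $\tau=0$. It is $2\,\mathrm{KL}(\tilde\rho\|\pi)$ at $\tau=T$, because $\Xi+T=K^{1/2}\Xi K^{1/2}$. In an eigenbasis of $\Omega_t$, with eigenvalues $x_i$, the trace equals $\sum_{ij}E_{ij}^2/((x_i+\tau)(x_j+\tau))$. Now use $x\le x+T\le2x$ for $x\ge T$. ∎

**Proposition 3.3.** *Let $\eta\le c$, $G=\eta R^{1/2}DR^{1/2}$ and $\psi(g)=-g-\log(1-g)$. Then $G\preceq(\eta/c)R\prec I$, and*
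$$\mathcal F(U^+)-\mathcal F(U)\le-\eta\operatorname{Tr}\Big[\big(2W-\tfrac\eta cW^2\big)DUD\Big]+2\operatorname{Tr}\psi(G).\tag{3.2}$$

*Proof.* The bound on $G$ follows from $D\preceq A\preceq1/c$. Expand $\operatorname{Tr}(AU^+)$, using $A=D+\Omega^{-1}$ in the term linear in $\eta$ and $A\preceq1/c$ in the quadratic term. This gives
$$\operatorname{Tr}\big(A(U^+-U)\big)\le-2\eta\operatorname{Tr}(WDUD)-2\operatorname{Tr}G+\tfrac{\eta^2}{c}\operatorname{Tr}(W^2DUD).$$
For the determinant, note that
$$\begin{pmatrix}\Omega^+&T+LU\\(T+LU)^\top&\Omega\end{pmatrix}=T\begin{pmatrix}I\\I\end{pmatrix}\begin{pmatrix}I\\I\end{pmatrix}^{\!\top}+\begin{pmatrix}L\\I\end{pmatrix}U\begin{pmatrix}L\\I\end{pmatrix}^{\!\top}\succeq0.$$
Taking a Schur complement yields $\det\Omega^+\det\Omega\ge\det(T+LU)^2$. Since $T+LU=\Omega-\eta WDU$, we have $\det(T+LU)=\det\Omega\,\det(I-G)$. Therefore
$$\log\det\Omega-\log\det\Omega^+\le-2\log\det(I-G)=2\operatorname{Tr}G+2\operatorname{Tr}\psi(G).$$
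Adding the two estimates proves (3.2). ∎

## 4. Analysis in Gaussian distributions

To state the main result, define
$$\theta_{ij}=\frac{1-T/s_j}{s_i+T}+\frac{1-T/s_i}{s_j+T},\qquad q=\max\Big\{1-\frac{\eta}{C+T},\ \max_{i,j}|1-\eta\theta_{ij}|\Big\},\qquad r=\frac{c-T}{c+T}.$$

**Theorem 4.1.** *Let $\rho_k=\mathcal N(\mu_k,S_k)$ be the PBRWP iterates, with arbitrary $\mu_0\in\mathbb R^d$ and $S_0\succ0$.*

**(i) Sharp step-size.** *For every $T>0$ and $0<\eta\le c$,*
$$\mu_k\to0,\qquad S_k\to\hat S=(\Xi-T^2\Xi^{-1})_+.$$
*If $T<c$, then $\hat\pi=\mathcal N(0,\hat S)$ is the only probability measure with $\operatorname{WProx}\hat\pi=\pi$. If $T<c<\eta$, then some nondegenerate Gaussian $\rho_0$ has $\liminf_k\mathrm{KL}(\tilde\rho_k\|\pi)>0$.*

**(ii) Exact rate.** *If $T<c$ and $\eta\le c$, then $0<q<1$, and for every such $\rho_0$,*
$$\sup_{k\ge0}\ q^{-2k}\,\mathrm{KL}(\tilde\rho_k\|\pi)<\infty.$$
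*For a nonempty open set of data $(\mu_0,S_0)$, the corresponding infimum is positive.*

**(iii) Non-asymptotic bound.** *Let $T<c$, $\eta\le c/2$ and $a_0=\lambda_1(S_0)$. Set*
$$\gamma=\frac45\Big(2-\frac{3\eta}c\Big)\frac{\eta r}{C},\qquad k_0=\Big\lceil\frac{c}{\eta r}\log\max\Big\{1,\ 4\Big(\frac c{a_0}-1\Big)\Big\}\Big\rceil.$$
*For all $k\ge k_0$, we have $\mathcal H_{k+1}\le(1-\gamma)\mathcal H_k$ and*
$$\mathrm{KL}(\tilde\rho_k\|\pi)\le(1-\gamma)^{k-k_0}\,\mathcal E_0,\qquad \mathcal E_0=4\,\mathrm{KL}(\tilde\rho_0\|\pi)+\eta\operatorname{Tr}S_0^{-1}.\tag{4.1}$$
*If $a_0\ge4c/5$, then $k_0=0$ and the trace term may be dropped.*

The main difficulty is that $\mathcal F$ need not decrease. For example, take $d=1$ and $\eta=c=1$. As $T\to0$, the update tends to $\Omega\mapsto1/\Omega$, which increases $\mathcal F$ at $\Omega=1/2$. We compensate for such overshoots by penalizing the small eigenvalues of $U$.

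**Proposition 4.2.** *For every $T>0$ and $0<\eta\le c$, there is a function $\mathcal P$ with $0\le\mathcal P(U)\le\eta\operatorname{Tr}U^{-1}$ such that, for all $U\succ0$,*
$$(\mathcal F+\mathcal P)(U^+)\le(\mathcal F+\mathcal P)(U)-\frac{3\eta T}{4(\eta+T)}\operatorname{Tr}(DUD).\tag{4.2}$$

*Sketch of the proof of Theorem 4.1.* By (4.2), every limit point satisfies $DU=0$. An incorrect limit point would have an expanding direction, contradicting the boundedness of the iterates. Linearization at the limit gives (ii). Part (iii) follows from (3.2) and an explicit lower bound on $U_k$. Appendix A proves the proposition and the theorem in full. ∎

### 4.1. Additional properties

The comparisons below take $\beta=1$ and a fixed step-size. In this case, the relative decrease per iteration guaranteed in [1] is
$$\gamma_0=\frac{\eta}{2C\,[1+2T(1+T/C)^{-1}(1+T/c)^2\lambda^{-1}]},\qquad \lambda\le\inf_k\lambda_1(S_k).$$

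1. *Step-size.* The theorem of [1] requires $\eta\le\frac3{32}\lambda_1(\tilde S_k)$ for all $k$, which forces $\eta\le3c/32$. For such steps, $\lambda\le c-T^2/c$ gives $\gamma_0\le\eta r/(2C)$, so $\gamma\ge\frac{11}4\gamma_0$.

2. *Iteration count.* At $k=0$, the condition of [1] forces $\eta\le\frac3{32}(a_0+2T)$, and hence $\gamma_0\le3a_0/(64C)$. The resulting count for accuracy $\varepsilon$ is at least of order $(C/a_0)\log(1/\varepsilon)$. With $\eta=c/2$ and $T\le c/2$, the bound (4.1) needs
$$O\Big(\log\Big(2+\frac c{a_0}\Big)+\frac Cc\log\frac{\mathcal E_0}{\varepsilon}\Big)$$
iterations, with no commutation assumption.

3. *A simple form of the rate.* If $\eta,T\le c/2$, then $1/(C+T)\le\theta_{ij}\le1/\eta$, so $q=1-\eta/(C+T)$. The diagonal factors $1-\eta\theta_{ii}$ already appear in the commuting analysis of [2].

4. *Beyond the threshold.* The counterexample for $\eta>c$ uses special initial data. For $\eta>c/r$, however, $\eta\theta_{11}>2$ and $\hat\pi$ is linearly unstable. Thus for small $T$, even local stability ends close to $c$.

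## 5. Conclusion

For quadratic potentials and $T<c$, we have determined exactly which step-sizes make PBRWP converge from all nondegenerate Gaussian data, and at what rate. The constant in Theorem 4.1(ii) is not explicit, and our explicit bound covers $\eta\le c/2$.

We make no claim about finitely many particles or non-Gaussian data. A uniform geometric rate may well fail in the latter case: Stéphanovitch and Aamari [9] rule one out, over classes of finitely smooth targets, for a related fixed-bandwidth flow on the torus.

## Appendix A. Proofs for Gaussian analysis

### A.1. Proof of Proposition 4.2

Dividing $\Xi,U,T,\eta$ by $\eta$ leaves $L,\Phi,G,\mathcal F$ and the last term of (4.2) unchanged. In this subsection we therefore take $\eta=1$. Then
$$0\preceq B:=I-A\preceq I,\qquad \Phi=B+(1+T)\Omega^{-1}.$$
Define
$$h(u)=\frac{(u+T)(u+3T)}{(1+T)u}=\frac{u+4T+3T^2/u}{1+T},\qquad \chi(t)=\begin{cases}1/t-t+2\log t,&0<t\le1,\\0,&t\ge1.\end{cases}$$
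On $(0,1]$ we have $\chi'(t)=-(1/t-1)^2$. Hence $\chi$ is convex and nonincreasing, and $0\le\chi(t)\le1/t$. The function $t\chi(t)$ is also nonincreasing, since its derivative on $(0,1)$ is $2(1-t+\log t)\le0$.

**Lemma A.1.** *We have*
$$\mathcal F(U^+)-\mathcal F(U)\le-\frac{3T}{4(1+T)}\operatorname{Tr}(DUD)+\operatorname{Tr}\chi(h(U))-\operatorname{Tr}\chi(I-G).\tag{A.1}$$

*Proof.* Let $Q=\operatorname{Tr}[(2W-W^2)DUD]$, so that $Q\ge\frac34\operatorname{Tr}(DUD)$. By (3.2), the left side of (A.1) is at most $-Q+2\operatorname{Tr}\psi(G)$.

In an eigenbasis of $U$,
$$Q=\sum_{i,j}G_{ij}^2\,\alpha(u_i)(u_j+2T),\qquad \alpha(u)=\frac{(u+T)(u+3T)}{u(u+2T)}=1+\frac{3T}{2u}+\frac{T}{2(u+2T)}.$$
Since $\alpha$ is decreasing, $(\alpha(u_i)-\alpha(u_j))(u_i-u_j)\le0$. Symmetrizing in $i,j$ gives
$$Q\ge\sum_{i,j}G_{ij}^2\,\alpha(u_i)(u_i+2T)=(1+T)\operatorname{Tr}(G^2h(U)).$$
Thus $Q\ge\frac T{1+T}Q+\operatorname{Tr}(G^2h(U))$, and it remains to prove
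$$2\operatorname{Tr}\psi(G)-\operatorname{Tr}(G^2h(U))\le\operatorname{Tr}\chi(h(U))-\operatorname{Tr}\chi(I-G).\tag{A.2}$$

From $A\preceq I$ we get $I-G\succeq I-R+R\Omega^{-1}$. The right side is a function of $U$, with eigenvalues
$$\frac{u+2T(u+T)}{(u+T)(u+2T)}\ge\frac1{h(u)}.$$
Hence $h(U)\succeq(I-G)^{-1}$. Let $(e_i)$ be an orthonormal eigenbasis of $G$, with eigenvalues $g_i$. Then $h_i:=e_i^\top h(U)e_i\ge1/(1-g_i)$.

**Case 1: $g_i\ge0$.** Here
$$2\psi(g_i)-g_i^2h_i\le2\psi(g_i)-\frac{g_i^2}{1-g_i}=-\chi(1-g_i).$$

**Case 2: $g_i<0$.** Here $\chi(1-g_i)=0$. The function $g\mapsto2\psi(g)-g^2h_i$ has derivative $2g\,((1-g)^{-1}-h_i)$. Its maximum over $g\le0$ is attained at $0$ if $h_i\ge1$, and at $1-1/h_i$ otherwise. In both cases the maximum equals $\chi(h_i)$.

So each index contributes at most $\chi(h_i)-\chi(1-g_i)$. Summing and using $\sum_i\chi(h_i)\le\operatorname{Tr}\chi(h(U))$ proves (A.2). ∎

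If $T\ge1/6$, then $h\ge(4+2\sqrt3)T/(1+T)>1$, and Proposition 4.2 holds with $\mathcal P=0$.

For the rest of this subsection, assume $T<1/6$. Put $\kappa=1+3T$, and define
$$p(u)=\chi\big(\kappa\max\{u,3T^2\}\big)\quad(u\in\mathbb R),\qquad \mathcal P(U)=\operatorname{Tr}p(U).$$
The function $p$ is nonincreasing, and $0\le p(u)\le1/u$ for $u>0$. We will compare both $U^+$ and $I-G$ with $\Phi$, through the functions
$$b(\phi)=\phi\,(1+T-T\phi),\qquad f(\phi)=\frac{b(\phi)}{1+3T\phi}.$$

**Lemma A.2.** *For each $j$:*

*(a) $\lambda_j(U^+)\ge\lambda_j(f(\Phi))$;*

*(b) if $\lambda_j(\Phi)<1$, then $\lambda_j(I-G)\le b(\lambda_j(\Phi))$.*

*Proof.* (a) Since $\Omega\succeq(1+T)\Phi^{-1}$,
$$\Phi U\Phi=\Phi\Omega\Phi-T\Phi^2\succeq b(\Phi).$$
Also, $W^{-2}=(I+T\Omega^{-1})^2\preceq I+3T\Omega^{-1}\preceq I+3T\Phi$. For $\lambda>0$, it follows that
$$W^{-1}(U^+-\lambda)W^{-1}=\Phi U\Phi-\lambda W^{-2}\succeq(I+3T\Phi)(f(\Phi)-\lambda).$$
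Thus $n_-(U^+-\lambda)\le n_-(f(\Phi)-\lambda)$. This inequality is trivial for $\lambda\le0$, and (a) follows.

(b) Fix $\lambda\in(0,1)$, and set $\sigma=1+1/T-\lambda$ and $\epsilon=T(1-\lambda)/(1+T)$. Then
$$\Phi-\lambda=P-N,\qquad P=B+\sigma\succ0,\qquad N=\tfrac{1+T}T\,U\Omega^{-1}\succ0.$$
We have $N^{-1}=\frac T{1+T}(I+TU^{-1})$. Since $B^2\preceq B$, we also have $\sigma(\sigma+1)P^{-1}\preceq\sigma+1-B$. Using $(\sigma+1)T=(1+T)(1+\epsilon)$, we obtain
$$\sigma(\sigma+1)(N^{-1}-P^{-1})\succeq X_1:=B-\lambda(1+\epsilon)+(1+\epsilon)\big(1+T(1-\lambda)\big)U^{-1}.$$
On the other hand, $R^{-1}=I+2TU^{-1}$ gives
$$X_2:=R^{-1/2}\big(I-G-b(\lambda)\big)R^{-1/2}=B-b(\lambda)+2T(1-b(\lambda))U^{-1}+\Omega^{-1}.$$
Now $b(\lambda)\ge\lambda(1+\epsilon)$ and $\Omega^{-1}\preceq U^{-1}$. Moreover,
$$2T(1-b(\lambda))=2\epsilon(1+T)(1-T\lambda)\le\epsilon(2+2T-T\lambda)=(1+\epsilon)\big(1+T(1-\lambda)\big)-1.$$
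Hence $X_2\preceq X_1$, and
$$n_-(\Phi-\lambda)=n_-(N^{-1}-P^{-1})\le n_-(X_1)\le n_-(X_2)=n_-(I-G-b(\lambda)).$$
Letting $\lambda\downarrow\lambda_j(\Phi)$ proves (b). ∎

**Lemma A.3.** *If $u>0$ and $1\le\phi\le1+\frac{1+T}{u+T}$, then*
$$\chi(h(u))+p(f(\phi))\le p(u).$$
*In particular, $\chi(h(u))\le p(u)$ for all $u>0$.*

*Proof.* The identity
$$\kappa f(\phi)-1=\frac{(\phi-1)(1-\kappa T\phi)}{1+3T\phi}$$
shows that $p(f(\phi))=0$ whenever $1\le\phi\le1/(\kappa T)$.

**Case 1: $u\le3T^2$.** Then $h(u)\ge1$ and $p(u)=\max p$, which proves the claim.

**Case 2: $u\ge8T^2$.** Then
$$\phi\le1+\frac{1+T}{T(1+8T)}\le\frac1{\kappa T}.$$
The last inequality is equivalent to $14T+24T^2\le3$, which holds for $T\le1/6$. So $p(f(\phi))=0$.

For $u\le1/\kappa$ we have $u+4T\ge u(1+4T\kappa)\ge(1+T)\kappa u$. By monotonicity, $(u+4T)/(1+T)\ge\min\{1,\kappa u\}$ for all $u>0$. Hence $\chi(h(u))\le\chi(\kappa u)=p(u)$.

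**Case 3: $3T^2\le u\le8T^2$.** Put $t=\kappa u\le12T^2\le1/3$, so that $p(u)=\chi(t)$. We have
$$h(u)\ge\frac{4T+3/8}{1+T}\ge4T\ge2t,$$
and therefore $\chi(h(u))\le\chi(2t)\le\chi(t)/2$.

It remains to show that $p(f(\phi))\le\chi(t)/2$, and we may assume $\phi>1/(\kappa T)$. The upper bound on $\phi$ gives
$$1+T-T\phi\ge\frac{u-T^2}{u+T}\ge\frac{2T}\kappa,\qquad\text{so}\qquad \kappa f(\phi)=\frac{\kappa(1+T-T\phi)}{3T+1/\phi}\ge\frac2{3+\kappa}\ge\frac49.$$
Finally, $\chi(4/9)<0.19$, while $\chi(t)/2\ge\chi(1/3)/2>0.23$. ∎

We can now finish the proof of Proposition 4.2. Let $\phi_j=\lambda_j(\Phi)$, and list the eigenvalues of $U$ as $u_1\ge\dots\ge u_d$. Since $\Phi\preceq I+(1+T)\Omega^{-1}$, we have $\phi_j\le1+(1+T)/(u_j+T)$.

If $\phi_j\ge1$, Lemma A.3 gives $p(f(\phi_j))\le p(u_j)-\chi(h(u_j))$. If $\phi_j<1$, then $\kappa f(\phi_j)\ge b(\phi_j)>0$, and Lemma A.2(b) gives
$$p(f(\phi_j))\le\chi(b(\phi_j))\le\chi(\lambda_j(I-G)).$$
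Both upper bounds are nonnegative for every $j$. Summing and using Lemma A.2(a), we get
$$\mathcal P(U^+)\le\sum_jp(f(\phi_j))\le\mathcal P(U)-\operatorname{Tr}\chi(h(U))+\operatorname{Tr}\chi(I-G).$$
Adding this to (A.1) proves (4.2). Undoing the scaling gives $\mathcal P(U)\le\eta\operatorname{Tr}U^{-1}$. ∎

### A.2. Proof of global convergence

We prove Theorem 4.1(i), starting with the case $\eta\le c$.

**The mean.** By (3.1), $A^{1/2}m^+=(I-\eta A^{1/2}WA^{1/2})A^{1/2}m$. If $W\succeq w>0$, the symmetric matrix in parentheses lies between $0$ and $1-\eta w/C$. Hence
$$(m^+)^\top Am^+\le(1-\eta w/C)^2\,m^\top Am.\tag{A.3}$$
Taking $w=1/2$ shows that $m_k\to0$.

**Limit points.** The sublevel sets of $\mathcal F\ge0$ are bounded. By (4.2), the sequence $(U_k)$ is therefore bounded, and $D_kU_k^{1/2}\to0$. In particular, $U_{k+1}-U_k\to0$.

The matrices $D$ and $L$ are continuous functions of $U\succeq0$, so every limit point $U$ satisfies $DU=0$. Then $AU=\Omega^{-1}U$ is symmetric, so $U$ commutes with $A$ and the corresponding $L$ is symmetric. Consider a common eigenvector of $\Xi$ and $U$, with eigenvalues $s$ and $u$. There are two possibilities:

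- $u=s-T>0$, and $L$ has eigenvalue $1$;
- $u=0$, and $L$ has eigenvalue $1+\frac\eta2\left(\frac1T-\frac1s\right)>0$.

Only finitely many eigenvalues of $L$ can occur in this way. Choose $\tau>1$ so that none of them lies in $(1,\tau]$.

**Excluding incorrect limits.** We use the standard invariant-cone argument from hyperbolic dynamics. Let $N_k=L_k^\top L_k-\tau^2$. Since $L_{k+1}-L_k\to0$, every limit point of the bounded sequence $L_k^\top N_{k+1}L_k-\tau^2N_k$ has the form $(L^2-\tau^2)^2\succ0$. Hence there is $k_1$ such that
$$L_k^\top N_{k+1}L_k\succeq\tau^2N_k\qquad(k\ge k_1).$$
Suppose that $y_k^\top N_ky_k>0$ for some $k\ge k_1$ and some vector $y_k$. Set $y_{l+1}=L_ly_l$ for $l\ge k$. Then
$$y_l^\top N_ly_l\ge\tau^{2(l-k)}\,y_k^\top N_ky_k\to\infty.$$
However, $y_l^\top U_l^{-1}y_l$ is constant by (3.1). Since $(U_l)$ is bounded, so is $(y_l)$, which is a contradiction.

Thus $N_k\preceq0$ for all $k\ge k_1$. At every limit point we get $L\preceq\tau$, and hence $L\preceq I$. So $u=0$ occurs exactly when $s\le T$. The only limit point is $(\Xi-T)_+$, and $S_k\to K(\Xi-T)_+=\hat S$.

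**Uniqueness.** For $T<c$, the limit has $\Omega=\Xi$, so $\operatorname{WProx}\hat\pi=\pi$. The map (2.2) is injective on probability measures, because a Gaussian characteristic function has no zeros.

**Sharpness.** Let $T<c<\eta$, and take $\Omega_0=xI$ with $x=c(\eta+T)/(\eta-c)>T$. If $e$ is a unit vector with $\Xi e=ce$, then $\Phi_0e=0$. All the $U_k$ are functions of $A$, so $U_ke=0$ for every $k\ge1$. The marginal of $\tilde\rho_k$ along $e$ then has variance $2Tc/(c+T)$, whereas that of $\pi$ has the larger variance $c$. This bounds $\mathrm{KL}(\tilde\rho_k\|\pi)$ away from zero. ∎

### A.3. Proof of the exact rate

Write $z=(m,E)$ with $E=\Omega-\Xi$, and let $|z|^2=|m|^2+\|E\|_F^2$. By Proposition 3.2 and its proof, $\mathrm{KL}(\tilde\rho\|\pi)$ is comparable to $|z|^2$ near $z=0$.

Since $D=AEA+O(\|E\|^2)$, the derivative $J$ of (3.1) at $z=0$ acts in an eigenbasis of $\Xi$ by
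$$m_i\mapsto\Big(1-\frac\eta{s_i+T}\Big)m_i,\qquad E_{ij}\mapsto(1-\eta\theta_{ij})E_{ij}.$$
Thus $J$ is self-adjoint with norm $q$. From $0<\theta_{ij}<2/c$ and $\eta\le c$, we get $0<q<1$.

The update is smooth, so near $0$ we have $|z^+-Jz|\le q\Gamma|z|^2$ for some constant $\Gamma$. In particular,
$$|z^+|\le q|z|(1+\Gamma|z|).$$
By part (i), $z_k\to0$, so $|z_k|$ eventually decays geometrically. The product $\prod_k(1+\Gamma|z_k|)$ therefore converges, and $|z_k|=O(q^k)$. This proves the upper bound.

For all sufficiently small $z_0$, the same argument gives $|z_k|\le2q^k|z_0|$ for every $k$. Let $\xi$ be a unit eigenvector of $J$ with eigenvalue $\pm q$. Summing the remainders gives
$$q^{-k}|\langle \xi,z_k\rangle|\ge|\langle \xi,z_0\rangle|-\Gamma\sum_{l<k}q^{-l}|z_l|^2\ge|\langle \xi,z_0\rangle|-\frac{4\Gamma}{1-q}|z_0|^2.$$
The right side is positive on a nonempty open set of small $z_0$. This proves Theorem 4.1(ii). ∎

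### A.4. Proof of the non-asymptotic bound

We first bound the covariances from below.

**Lemma A.4.** *Let $T<c$, $\eta\le c/2$ and $0<u\le c-T$. Define*
$$\ell=1+\frac\eta c\cdot\frac{c-T-u}{u+2T},\qquad u'=u\ell.$$
*If $U\succeq u$, then $U^+\succeq u'$. Moreover,*
$$0\le\frac{c-T}{u'}-1\le\Big(1-\frac{\eta r}c\Big)\Big(\frac{c-T}u-1\Big).\tag{A.4}$$

*Proof.* Put $\zeta=1-\eta/c\ge1/2$, $y_0=1/(u+T)$ and $\nu=u'(1+Ty_0)$. Expanding $(\Phi-\nu U^{-1})U(\Phi-\nu U^{-1})\succeq0$ gives $\Phi U\Phi\succeq2\nu\Phi-\nu^2U^{-1}$. Since $\Phi\succeq\zeta+(\eta+T)\Omega^{-1}$, we obtain
$$W^{-1}(U^+-u')W^{-1}\succeq\varphi(\Omega^{-1}),$$
where
$$\varphi(y)=2\nu\big(\zeta+(\eta+T)y\big)-\frac{\nu^2y}{1-Ty}-u'(1+Ty)^2.$$
The function $\varphi$ is concave on $[0,y_0]$, and this interval contains the spectrum of $\Omega^{-1}$. At the left endpoint, $\varphi(0)=2\nu\zeta-u'\ge0$. At the right endpoint, the identity $\zeta+(\eta+T)y_0=\ell(1+Ty_0)=\nu/u$ gives
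$$\varphi(y_0)=\frac{\nu^2}u\Big(1-\frac1\ell\Big)\ge0.$$
Hence $U^+\succeq u'$.

A direct computation gives
$$\frac{c-T}{u'}-1=\Big(\frac{c-T}u-1\Big)\frac{\zeta u+2T}{\zeta u+2T+(\eta/c)(c-T)}.$$
The last fraction increases with $u$, and equals $1-\eta r/c$ at $u=c-T$. This proves (A.4). ∎

We now prove Theorem 4.1(iii). We have $U_0\succeq u_0:=\min\{a_0/(1+T/c),\,c-T\}$, and
$$\frac{c-T}{u_0}-1\le\max\Big\{0,\ \frac c{a_0}-1\Big\}.$$
Iterating Lemma A.4 shows that $U_k\succeq u_*:=\frac45(c-T)$ for all $k\ge k_0$. Fix such a $k$ and drop the index. We will use
$$u_*+2T\ge\tfrac45c,\qquad \frac{u_*}{u_*+2T}\ge\tfrac45r.$$

Set $\mathcal I=\operatorname{Tr}(WDUD)$. The ratio $2\psi(g)/g^2=\int_0^1 2t(1-tg)^{-1}dt$ increases with $g$, and equals $8\log2-4<8/5$ at $g=1/2$. Since $G\preceq1/2$, $R\preceq W$ and $R\preceq\frac5{4c}U$,
$$2\operatorname{Tr}\psi(G)\le\tfrac85\eta^2\operatorname{Tr}(RDRD)\le\frac{2\eta^2}c\,\mathcal I.$$
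Together with (3.2) and $W^2\preceq W$, this gives
$$\mathcal F(U^+)-\mathcal F(U)\le-\eta\Big(2-\frac{3\eta}c\Big)\mathcal I.$$

Next, $W\succeq\frac{u_*+T}{u_*+2T}$ and $U\succeq\frac{u_*}{u_*+T}\Omega$, so $\mathcal I\ge\frac45r\operatorname{Tr}(D\Omega D)$. As in [1], we conclude with the Gaussian log-Sobolev inequality, which here has a short proof. For $Z=A^{1/2}\Omega A^{1/2}$,
$$\operatorname{Tr}(D\Omega D)=\operatorname{Tr}\big[A(Z+Z^{-1}-2)\big]\ge\frac1C\operatorname{Tr}(Z-\log Z-I)=\frac{\mathcal F(U)}C.$$
Therefore $\mathcal F(U^+)\le(1-\gamma)\mathcal F(U)$.

For the mean, apply (A.3) with $w=\frac45r$. Since $\eta w/C\le3\eta/c$, we have $(1-\eta w/C)^2\le1-\gamma$. Hence $\mathcal H_{k+1}\le(1-\gamma)\mathcal H_k$ for all $k\ge k_0$.

Finally, (4.2), (A.3), Proposition 3.2 and $K\preceq2$ give
$$\mathcal H_{k_0}\le\mathcal H_0+\tfrac12\mathcal P(U_0)\le4\,\mathrm{KL}(\tilde\rho_0\|\pi)+\tfrac\eta2\operatorname{Tr}(KS_0^{-1})\le\mathcal E_0.$$
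The penalty term is not needed when $k_0=0$. Since $\mathrm{KL}(\tilde\rho_k\|\pi)\le\mathcal H_k$, this proves (4.1). ∎
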